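# Learn then Decide, Revisited: A Short Proof of Corrected Regret Bounds for Data Marketplaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of related datasets can use the bids on earlier ones to price later ones. Gao et al. (2025) state that their Maximum Auction-to-Posted Price (MAPP) mechanism has regret $O(n^{-1}(\log n)^2)$ with high probability in a round with $n$ bids, and average regret $O_p(T^{-1/2}(\log T)^2)$ over $T$ rounds. We give a short, self-contained proof of both rates, based on Bernstein's inequality and the singular value decomposition. The hypotheses need a correction: as printed, they admit a market in which no pricing rule attains either rate. For a fixed number of principal components, the usual curvature condition on revenue repairs the statements. For a growing number, a second counterexample shows that more is needed, and our proof applies under a sup-norm condition on the principal component expansion.

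## 1 Introduction

A dataset may attract too few bids for its demand curve to be estimated well. If successive datasets have related valuation distributions, the seller can first learn their common structure and then fit only a few parameters per sale. The MAPP mechanism of Gao et al. (2025) does this through the repeated density estimation (RDE) method of Qiu et al. (2022). How much statistical theory is needed to show that the resulting prices are nearly optimal?

The main results of Gao et al., their Theorems 2 and 3, bound the instantaneous and the average regret. Their analysis draws on the uniform kernel density bounds of Jiang (2017), the $L_1$ convergence theory of RDE, and a conversion from $L_1$ to $L_\infty$ error. It assumes separated eigenvalues, monotone densities, and monotone, sign-aligned eigenfunctions. We compare with this route as their main text describes it. We have not seen their supplement and know of no other proof.

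This paper needs none of those ingredients, because it never estimates an individual eigenfunction. Every function in the learned space is a linear combination of the training curves. By Cauchy–Schwarz, it is uniformly close to the same combination of the noiseless curves. The learned space therefore inherits a comparison between the $L_2$ and $L_\infty$ norms, and concavity of the likelihood gives the uniform error directly. The exploration rounds need no regret analysis at all.

**The theorems cannot be proved verbatim, because they are false as printed** (Theorem 4). We prove the stated rates, at the stated confidence level and for the same mechanism, with the following changes.

- For a fixed truncation level $K$, the only added assumption on the market is curvature of the revenue curve.
- For $K$ growing like $\log T$, we also bound the remainder of the expansion in sup norm and retain only components above the noise level.
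- The kernel has bounded variation, as all the usual kernels do. Without some such condition the mechanism can be undefined.

Sections 2 and 3 describe the model and the mechanism. Section 4 states the regret bounds and Section 5 the counterexamples. Section 6 credits earlier work, Section 7 concludes, and the Appendix contains all proofs.

## 2 Background

### 2.1 Model Setup

Valuations lie in $I=[1,H]$. The norm $\|\cdot\|_2$ refers to the uniform probability measure on $I$, so $\|g\|_2\le\|g\|_\infty$. For a positive function $f$, put
$$\operatorname{clr}f=\log f-\frac1{H-1}\int_I\log f .$$

**Assumption 1 (Shared family).** The densities $f^{(1)},f^{(2)},\dots$ are i.i.d. from a fixed law. They are positive on $I$ and have a common Lipschitz constant. Given the densities, all bids are independent, and round $t$ has $n^{(t)}$ bids drawn from $f^{(t)}$.

Write the principal component expansion of $X_t=\operatorname{clr}f^{(t)}$ as
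$$X_t=\mu+\sum_k\sqrt{\lambda_k}\,\xi_{tk}\varphi_k .$$
Here $\lambda_1\ge\lambda_2\ge\dots\ge0$, and the sum runs over the positive eigenvalues. The $\varphi_k$ are orthonormal, and the scores $\xi_{tk}$ are uncorrelated with mean 0 and variance 1.

**Assumption 2 (Uniform remainders).** There is a constant $A$ such that, almost surely,
$$\Big\|\sum_{j\ge k}\sqrt{\lambda_j}\,\xi_{tj}\varphi_j\Big\|_\infty\le A\sqrt{\lambda_k}\qquad\text{for all }k\ge1 .$$

This holds, for example, when the scores and eigenfunctions are uniformly bounded and $\lambda_k\asymp e^{-ck}$. For fixed $K$ it follows from the hypotheses of Gao et al. (Proposition 1).

### 2.2 Regret Measure

For a density $f$ with distribution function $F$, the price $p$ has revenue $R(p)=p\{1-F(p)\}$ and regret $r(p)=\max_I R-R(p)\in[0,H]$. Let $r^{(t)}$ be the regret of the price posted in round $t$, and let $\bar R_T=T^{-1}\sum_{t\le T}r^{(t)}$.

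**Assumption 3 (Curvature).** There is $\gamma>0$ such that almost every $f^{(t)}$ has an optimal price $p_*$ with $r(p)\ge\gamma(p-p_*)^2$ for all $p\in I$.

Gao et al. require $|f'|$ to be bounded away from zero. Since $R''=-2f-pf'$, this implies Assumption 3 for increasing densities. It does not do so for decreasing ones.

## 3 The Online MAPP Mechanism

As in the regret analysis of Gao et al., bids are truthful and the splitting of bidders into two groups is ignored.

**Exploration stage.** Rounds $t\le\tau$ each have at least $m$ bids. They produce the boundary-corrected kernel estimates
$$\tilde f_t(v)=\frac1{n^{(t)}}\sum_i G(v,b_i^{(t)}),\qquad G(v,b)=\frac{\kappa((v-b)/w)}{d(v)},\qquad d(v)=\int_I\kappa\Big(\frac{v-s}{w}\Big)ds ,$$
and the training curves $Y_t=\operatorname{clr}\tilde f_t$. Rescaling $\tilde f_t$ to have mass one does not affect $Y_t$.

The kernel is nonnegative, even and of bounded variation, with $\int_{-1}^1\kappa=1$ and $\int|u|\kappa(u)\,du<\infty$. Only bounded variation is absent from the printed conditions. Those conditions allow a kernel supported on a closed nowhere dense set, for which $Y_t$ is undefined.

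**Exploitation stage.** Let $\bar Y$ be the mean of the training curves, and let $\hat V$ be the span of the $K$ leading eigenfunctions of their sample covariance. In a round $t>\tau$, the RDE estimate $\hat f$ maximizes the likelihood of the current bids among densities proportional to $e^{\bar Y+g}$, $g\in\hat V$.

The seller posts $\hat p=\hat F^{-1}(1-\hat q)$, where $\hat q$ maximizes the ironed revenue curve, that is, the concave envelope of $q\mapsto q\hat F^{-1}(1-q)$. If an estimate is undefined, any price in $I$ may be posted.

## 4 Regret Analysis

We assume that, for large $\tau$,
$$w\asymp m^{-1/3},\qquad \tau\le m\le\tau^2,\qquad 1\le K=O(\log\tau),\qquad \sum_{k>K}\lambda_k=O(\tau^{-1}). \tag{1}$$
These conditions hold in both theorems of Gao et al. We also require
$$\lambda_K\ge16\,C_1m^{-2/3}, \tag{2}$$
where $C_1$ is the constant in Proposition 3. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $H$, the kernel, the law of the densities and the constants implicit in the design.

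**Proposition 1 (Scope of the assumptions).**

(a) *If the hypotheses of Gao et al. hold with the truncation level equal to the fixed $K$ of their Assumption 2, then Assumptions 1–2 hold, and (2) holds for large $m$.*

(b) *Under Assumption 2 and $m\asymp\tau^{3/2}$, the largest $K$ satisfying (2) meets both conditions on $K$ in (1).*

### 4.1 Instantaneous Regret

**Proposition 2 (From density error to regret).** *Under Assumptions 1 and 3, every positive bounded density $\hat f$ satisfies $r(\hat p)\le C\|\hat f-f\|_\infty^2$.*

This is the reduction proposed by Gao et al., with the missing hypothesis supplied. It remains to bound the uniform error of RDE.

#### 4.1.1 Exploration Stage

Put $\xi_t=(\xi_{t1},\dots,\xi_{tK})^\top$ and $\hat\Sigma=\tau^{-1}\sum_{t\le\tau}(\xi_t-\bar\xi)(\xi_t-\bar\xi)^\top$. Bars on scores and curves denote averages over $t\le\tau$.

**Proposition 3 (Quality of the training data).** *Under Assumptions 1–2 and (1), there is a constant $C_1$, independent of $K$, such that for large $\tau$ the event*
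$$\mathcal G=\Big\{\sup_{v\in I}\frac1\tau\sum_{t\le\tau}\{Y_t(v)-X_t(v)\}^2\le C_1m^{-2/3},\quad \hat\Sigma\succeq\tfrac14\mathrm{Id}\Big\}$$
*has probability at least $1-\tau^{-2}$.*

The average over rounds is taken before the supremum, so the bound has no logarithmic factor.

#### 4.1.2 Exploitation Stage

Put $\delta=\sqrt{C_1}\,m^{-1/3}$ and $\varepsilon=\delta+A\sqrt{\lambda_{K+1}}$. The next statement is the central step, and its proof is deterministic.

**Proposition 4 (The learned space).** *Under Assumptions 1–2 and (2), the following hold on $\mathcal G$.*

(a) *Every $g\in\hat V$ satisfies $\|g\|_\infty\le C\sqrt K\,\|g\|_2$.*

(b) *For each $t>\tau$ there is a function $h$ with $X_t+h\in\bar Y+\hat V$, $\|h\|_2\le C\sqrt K\,\varepsilon$ and $\|h\|_\infty\le CK\varepsilon$.*

For an exploitation round with $n$ bids and $x\ge0$, define
$$\Delta(x)=\frac{K(K+x)}{n}+K^2\varepsilon^2 .$$

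**Theorem 1 (Uniform error of RDE).** *Under Assumptions 1–2 and (1)–(2), there is $c_0>0$ such that, for large $\tau$ and whenever $\Delta(x)\le c_0$,*
$$\Pr\big(\hat f\text{ exists and }\|\hat f-f^{(t)}\|_\infty^2\le C\Delta(x)\ \big|\ \mathcal G\big)\ge1-e^{-x}.$$

Combining this with Proposition 2 gives the corrected form of Theorem 2 of Gao et al.

**Theorem 2 (Exploitation-stage regret).** *Suppose Assumptions 1–3 and (1)–(2) hold, with $\tau\asymp n$ and $m\asymp n^{3/2}$. Then for every $n>1$, with probability at least $1-1/n$,*
$$r^{(t)}\le C\,\frac{K\log n}{n}=O\big(n^{-1}(\log n)^2\big).$$

For fixed $K$ this is smaller than the printed rate by a factor of $\log n$.

### 4.2 Average Regret

Let $n_{\min}=\min_{\tau<t\le T}n^{(t)}$. Theorem 3 of Gao et al. inherits the design of their Theorem 2, but it also prescribes sample sizes that are smaller by a factor of $(\log T)^2$. We treat both choices.

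**Theorem 3 (Average regret).** *Suppose Assumptions 1–3 and (1)–(2) hold, with $\tau\asymp T^{1/2}$. Then*
$$\mathbb E\bar R_T\le CK^2\big(T^{-1/2}+n_{\min}^{-1}+m^{-2/3}\big).$$
*In particular, $\bar R_T=O_p(T^{-1/2}(\log T)^2)$ in each of the following cases:*

(a) *$K$ is fixed, $m\asymp T^{3/4}(\log T)^{-2}$ and $n_{\min}\asymp T^{1/2}(\log T)^{-2}$;*

(b) *$K=O(\log T)$, $m\asymp T^{3/4}$ and $n_{\min}\asymp T^{1/2}$.*

Case (a) needs the logarithm-free bound of Theorem 1. Substituting its sample size into the rate $n^{-1}(\log n)^2$ would give only $T^{-1/2}(\log T)^4$.

## 5 Counterexamples to the Printed Statements

Beyond Assumption 1, the hypotheses of Gao et al. on the market are these:

- optimal prices are interior;
- the densities are $C^1$, with $|f'|$ uniformly bounded above and away from zero;
- a fixed number of leading eigenvalues are positive and separated, and their eigenfunctions obey the same derivative condition;
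- the spectral tail is negligible, which they quantify as in (1).

Their sign-alignment condition is a convention that does not affect $\hat V$.

**Theorem 4 (Lower bounds).** *There are two laws satisfying these hypotheses:*

(a) *one has a covariance operator of rank one, and we set $K=1$ and $s=1/2$;*

(b) *the other satisfies Assumption 3, and we set $K=\lceil\log\tau\rceil$ and $s=2/3$.*

*Under either law, every pricing rule, even one that knows the law, satisfies*
$$\Pr\big(r^{(t)}\ge c\,n^{-s}\big)\ge c\,(\log n)^{-2}$$
*in a round with $n\ge2$ bids. If $\tau\le T/2$ and all exploitation rounds have $n$ bids, with $2\le n=O(T^{1/2})$, then $\bar R_T\ge c\,T^{-s/2}(\log T)^{-2}$ with probability tending to one.*

Each law contradicts both printed theorems, whose constants may not depend on the round. Part (a) shows that Assumption 3 cannot be deleted, and part (b) shows that curvature alone does not rescue the printed statements when $K$ grows.

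The exponent in (a) is sharp. Suppose ties in the ironed curve are broken at a true maximizer of estimated revenue. Then inequality (5) below gives $r(\hat p)\le2H^2\|\hat f-f\|_\infty$ without curvature. For fixed $K$ and the design of Theorem 2, Theorem 1 therefore gives regret $O(\sqrt{\log n/n})$ with probability at least $1-1/n$.

## 6 Related Work

**Pricing from samples.** The mechanism, the target rates and the idea of controlling regret by squared uniform error are due to Gao et al. (2025). Curvature assumptions go back at least to Kleinberg and Leighton (2003), and Assumption 3 is the form used by Dai et al. (2026). Proposition 2 is the standard stability argument under quadratic growth (Bonnans and Shapiro, 2000), with one extra step for ironing.

**Density estimation.** Qiu et al. (2022) introduced RDE, used the same boundary correction, and proved Kullback–Leibler and $L_1$ rates. The ratio of the $L_\infty$ and $L_2$ norms was used to analyze growing exponential families by Barron and Sheu (1991). Localizing an estimator by concavity is classical (Hjort and Pollard, 1993). Weyl's inequality and the expression of a test point through training points also appear in principal component regression (Agarwal et al., 2020). Our contribution is to join these ideas through Proposition 4.

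**Lower bounds.** Theorem 4 uses Le Cam's two-point method, applied to pricing by Huang et al. (2015). A tilted revenue plateau appears in Dai et al. (2026), and Xie et al. (2022) prove the minimax rate $n^{-2/3}$ for strongly concave revenue. We adapt such constructions by placing all scales inside one fixed law that meets the hypotheses of Gao et al.

## 7 Conclusion

Once the hypotheses are corrected, both MAPP rates follow from a mean-square bound on the training curves, one singular value decomposition and concavity of the likelihood. Two cases are not settled here. We do not treat truncation levels that violate (2). If $K$ grows while the smaller samples of Theorem 3(a) are used, our bound carries an extra factor $K^2$, which we do not claim is sharp.

## Appendix A: Proofs of the Regret Bounds

We use two textbook inequalities.

*Bernstein's inequality* (Boucheron et al., 2013). If $W_1,\dots,W_N$ are independent, $|W_i|\le B$ and $\operatorname{Var}W_i\le\sigma^2$, then with probability at least $1-2e^{-y}$,
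$$\Big|\frac1N\sum_i(W_i-\mathbb EW_i)\Big|\le\sigma\sqrt{\frac{2y}N}+\frac{By}N. \tag{3}$$

*Weyl's inequality.* The $k$th singular values of two linear maps differ by at most the operator norm of their difference.

We also record three consequences of Assumptions 1–2:
$$|\xi_{tk}|\le2A,\qquad\|\varphi_k\|_\infty\le2A,\qquad c\le f^{(t)}\le C. \tag{4}$$
Subtracting consecutive remainders gives $|\xi_{tk}|\,\|\varphi_k\|_\infty\le2A$. The first two bounds follow because $\|\varphi_k\|_\infty\ge1$ and $\mathbb E\xi_{tk}^2=1$. Next, each $X_t$ is continuous and $\|X_t-\mu\|_\infty\le A\sqrt{\lambda_1}$. Hence $\mu$ is bounded and $\|X_t\|_\infty\le C$, which gives the third bound since $f^{(t)}=e^{X_t}/\int_I e^{X_t}$.

### A.1 Proof of Proposition 1

(a) The upper bound on $|f'|$ gives Assumption 1 and $f\le C$. A fixed tail that is $O(1/\tau)$ is zero. So almost every $\log f^{(t)}$ lies in one finite-dimensional space $W$ of continuous functions.

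Evaluations at interior points separate the elements of $W$. Hence there are finitely many interior points $v_i$ for which $\max_i|g(v_i)|$ is a norm on $W$. Since $f$ is positive and monotone with $|f'|\ge c$, we have $f(v_i)\ge c\min(v_i-1,H-v_i)$. Equivalence of norms on $W$ now gives $\|\log f^{(t)}\|_\infty\le C$.

The $K$ scores are therefore bounded, and Assumption 2 follows. Condition (2) holds eventually because $\lambda_K>0$ is fixed.

(b) Put $S_k=\sum_{j\ge k}\lambda_j$. Taking expected squared $L_2$ norms in Assumption 2 gives $S_k\le A^2\lambda_k$, so $S_{k+1}\le(1-A^{-2})S_k$. The eigenvalues thus decay geometrically, and (2) forces $K=O(\log\tau)$. Maximality of $K$ gives $S_{K+1}\le16A^2C_1m^{-2/3}=O(1/\tau)$. ∎

### A.2 Proof of Proposition 2

Put $\eta=\|\hat f-f\|_\infty$ and $\hat R(p)=p\{1-\hat F(p)\}$. The function $R-\hat R=p(\hat F-F)$ is $2H\eta$-Lipschitz. So every maximizer $p$ of $\hat R$ satisfies
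$$r(p)\le(R-\hat R)(p_*)-(R-\hat R)(p)\le2H\eta\,|p-p_*|. \tag{5}$$
Assumption 3 then gives $|p-p_*|\le2H\eta/\gamma$ and $r(p)\le4H^2\eta^2/\gamma$.

The maximizers of a concave envelope form the convex hull of the maximizers of the original curve. Thus $\hat p$ lies between two maximizers of $\hat R$, possibly equal. Since $r'$ is Lipschitz, $r(p)+C(p-p_*)^2$ is convex for a suitable $C$. This function is $O(\eta^2)$ at both maximizers, and hence at $\hat p$. ∎

### A.3 Proof of Proposition 3

We apply (3) with $y=(\log\tau)^2$, a number of times that is polynomial in $\tau$. For large $\tau$, all the conclusions therefore hold together with probability at least $1-\tau^{-2}$.

The scores are bounded, so each entry of $\hat\Sigma-\mathrm{Id}$ is $O(\tau^{-1/2}\log\tau)$. Since $K=O(\log\tau)$, this gives $\hat\Sigma\succeq\frac14\mathrm{Id}$.

Now condition on the densities. For small $w$ we have $d\ge w/2$, and so
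$$0\le G\le C/w,\qquad\int_IG(v,b)\,db=1,\qquad\int_I|v-b|\,G(v,b)\,db\le Cw .$$
Cut $I$ into $O(w^{-2})$ intervals $J$ of length at most $w^2$. Let $G_J^+(b)$ and $G_J^-(b)$ be the supremum and infimum of $G(v,b)$ over $v\in J$.

The oscillation of $\kappa((v-b)/w)$ over $v\in J$ is at most the variation of $\kappa$ on $(J-b)/w$. Its integral in $b$ is therefore at most $|J|\operatorname{TV}(\kappa)\le Cw^2$, which also bounds the oscillation of $d$ on $J$. Since $d\ge w/2$, it follows that $\int_I(G_J^+-G_J^-)\le Cw$.

For $v\in J$, the value $\tilde f_t(v)$ lies between the sample means of $G_J^-$ and $G_J^+$. Their summands have expectation $f^{(t)}(v)+O(w)$, and their size and variance are at most $C/w$. Let $wD_{tJ}$ be the larger absolute deviation of these two means from their expectations. Then
$$\sup_J|\tilde f_t-f^{(t)}|\le w\,(C+D_{tJ}).$$

Since $n^{(t)}\ge m\asymp w^{-3}$, we have $\mathbb ED_{tJ}^2\le C$. Since also $w\log\tau\to0$, inequality (3) gives $D_{tJ}\le L:=C\log\tau$ for all $t$ and $J$. Applying (3) to the variables $\min(D_{tJ},L)^2$, which are independent over $t$, gives
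$$\frac1\tau\sum_{t\le\tau}D_{tJ}^2\le C+O\big(\tau^{-1/2}(\log\tau)^3\big)\qquad\text{for every }J .$$

Thus $\sup_v\tau^{-1}\sum_t\{\tilde f_t(v)-f^{(t)}(v)\}^2\le Cw^2$. The same bound holds for the logarithms, because $f^{(t)}\ge c$ and $\|\tilde f_t-f^{(t)}\|_\infty\le Cw\log\tau\to0$. By Jensen's inequality, centering the logarithms costs at most a factor of 4. ∎

### A.4 Proof of Proposition 4

Let $V=\operatorname{span}(\varphi_1,\dots,\varphi_K)$ and $Z_t=\mu+\sum_{k\le K}\sqrt{\lambda_k}\,\xi_{tk}\varphi_k$. For $a\in\mathbb R^\tau$, with Euclidean norm $|a|$, define
$$\mathbf Ya=\tau^{-1/2}\sum_{j\le\tau}a_j(Y_j-\bar Y),$$
and define $\mathbf X$ and $\mathbf Z$ in the same way. The sample covariance of the training curves is $\mathbf Y\mathbf Y^*$. Centering decreases a sum of squares, so Cauchy–Schwarz at each point $v$ gives
$$\|\mathbf Ya-\mathbf Xa\|_\infty\le\delta|a|,\qquad\|\mathbf Ya-\mathbf Za\|_\infty\le\varepsilon|a|,\qquad\|\bar Y-\bar Z\|_\infty\le\varepsilon. \tag{6}$$
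By (4), $\|g\|_\infty\le2A\sqrt K\|g\|_2$ on $V$. Applying this to $\mathbf Za\in V$ and using (6), we obtain
$$\|\mathbf Ya\|_\infty\le C\sqrt K\,\big(\|\mathbf Ya\|_2+\varepsilon|a|\big)\qquad\text{for all }a. \tag{7}$$

The map $\mathbf Z$ has rank $K$, and $\hat\Sigma\succeq\frac14\mathrm{Id}$ gives $\sigma_K(\mathbf Z)\ge\sqrt{\lambda_K}/2$. Also $\sigma_K(\mathbf X)\ge\sigma_K(\mathbf Z)$, because $\mathbf Z$ is $\mathbf X$ followed by orthogonal projection onto $V$. Weyl's inequality, (6) and (2) yield
$$\sigma_{K+1}(\mathbf Y)\le\varepsilon,\qquad\sigma_K(\mathbf Y)\ge\tfrac12\sqrt{\lambda_K}-\delta\ge\tfrac14\sqrt{\lambda_K}\ge c\,\varepsilon .$$
Let $S$ be the span of the $K$ leading right singular vectors of $\mathbf Y$, so that $\hat V=\mathbf YS$.

(a) For $a\in S$ we have $\varepsilon|a|\le C\|\mathbf Ya\|_2$. Substituting this into (7) proves the claim.

(b) Take $a_j=\tau^{-1/2}(\xi_j-\bar\xi)^\top\hat\Sigma^{-1}(\xi_t-\bar\xi)$. Then $\mathbf Za=Z_t-\bar Z$ and $|a|\le2|\xi_t-\bar\xi|\le C\sqrt K$. Write $a=a'+a''$ with $a'\in S$ and $a''\perp S$, and set
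$$h=\bar Y+\mathbf Ya'-X_t=(\bar Y-\bar Z)+(\mathbf Ya-\mathbf Za)+(Z_t-X_t)-\mathbf Ya'' .$$
The first three terms have sup norm at most $C\sqrt K\varepsilon$, by (6) and Assumption 2. The last satisfies $\|\mathbf Ya''\|_2\le\varepsilon|a|\le C\sqrt K\varepsilon$, and then (7) gives $\|\mathbf Ya''\|_\infty\le CK\varepsilon$. ∎

### A.5 Proof of Theorem 1

Condition on exploration rounds for which $\mathcal G$ holds, and on $f=f^{(t)}$. Let $P$ denote expectation under $f$, and $P_n$ the average over the current bids. Put $\rho^2=\Delta(x)/K$ and take $c_0\le1$, so that $\sqrt K\rho\le1$.

By Proposition 4(b), the candidate densities are proportional to $fe^{h+g}$ with $g\in\hat V$, where $\|h\|_2\le C\rho$ and $\|h\|_\infty\le C\sqrt K\rho$. Both $h$ and $g$ integrate to zero over $I$. With $\Lambda(u)=\log Pe^u-Pu$, the average log-likelihood $\ell$ is concave and satisfies
$$\ell(g)-\ell(0)=(P_n-P)g-\Lambda(h+g)+\Lambda(h). \tag{8}$$

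*The deterministic terms.* By Taylor's theorem, $2\Lambda(u)$ is the variance of $u$ under the density proportional to $fe^{\theta u}$, for some $\theta\in[0,1]$. If $\|u\|_\infty\le1$, that density lies between two positive constants. A variance is the minimum over $z\in\mathbb R$ of the mean of $(u-z)^2$, so
$$c\|u\|_2^2\le\Lambda(u)\le C\|u\|_2^2\qquad\text{whenever }\textstyle\int_Iu=0\text{ and }\|u\|_\infty\le1. \tag{9}$$

*The random term.* The unit sphere of $\hat V$ has a $\frac12$-net of at most $5^K$ points, by the usual volume bound. Each has variance at most $C$ and, by Proposition 4(a), sup norm at most $C\sqrt K$. Apply (3) to each with $y=x+\log(2\cdot5^K)$. The norm of a linear functional is at most twice its maximum on the net. Hence, with probability at least $1-e^{-x}$,
$$|(P_n-P)g|\le C(\rho+\sqrt K\rho^2)\|g\|_2\le C\rho\|g\|_2\qquad\text{for all }g\in\hat V. \tag{10}$$

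*Localization.* On the sphere $\|g\|_2=M\rho$, with $M\ge C$, (8)–(10) give
$$\ell(g)-\ell(0)\le\{CM-c(M-C)^2+C\}\rho^2,$$
provided that $\|h\|_\infty+\|g\|_\infty\le1$. Fix $M$ so large that the right side is negative. On the ball $\|g\|_2\le M\rho$ we have $\|h\|_\infty+\|g\|_\infty\le C(1+M)\sqrt K\rho$, so the proviso holds once $c_0$ is small enough.

By concavity, $\ell<\ell(0)$ outside this ball. So a maximizer $\hat g$ exists and lies inside it. Then $u=h+\hat g$ satisfies $\|u\|_\infty\le\min(1,C\sqrt K\rho)$ and $\hat f=fe^u/Pe^u$. It follows that $\|\hat f-f\|_\infty^2\le CK\rho^2=C\Delta(x)$. ∎

### A.6 Proofs of Theorems 2 and 3

Theorem 1 and Proposition 2 give
$$\Pr\big(r^{(t)}>C\Delta(x)\mid\mathcal G\big)\le e^{-x}\qquad\text{for all }x\ge0. \tag{11}$$
The case $\Delta(x)>c_0$ is covered by $r^{(t)}\le H$. By (1), $\varepsilon^2\le C(m^{-2/3}+\tau^{-1})$.

For Theorem 2, take $x=\log(2n)$. Then $\Delta(x)\le CK\log n/n$, and the failure probability is at most $1/(2n)+\tau^{-2}\le1/n$ for large $n$. Enlarging $C$ covers the remaining $n>1$.

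For Theorem 3, integrating (11) gives $\mathbb E(r^{(t)}\mid\mathcal G)\le C\Delta(1)$, since $\Delta$ is affine. Charge regret $H$ to each exploration round and to the complement of $\mathcal G$. Then
$$\mathbb E\bar R_T\le H\tau/T+H\tau^{-2}+CK^2\big(n_{\min}^{-1}+m^{-2/3}+\tau^{-1}\big),$$
which is the stated bound. In case (a), $n_{\min}^{-1}\asymp T^{-1/2}(\log T)^2$ and $m^{-2/3}\asymp T^{-1/2}(\log T)^{4/3}$. In case (b), the bound is $O(K^2T^{-1/2})$. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 4

Both laws choose $k\ge1$ with probability $\pi_k=1/\{k(k+1)\}$, choose a fair sign, and use the density
$$f_{k,\pm}\propto f_0\,e^{\pm au_k},$$
where $a>0$ is a small constant. The functions $u_k$ will be smooth, with $\int_Iu_k=0$ and with $u_k,u_k'$ uniformly bounded. The density $f_0$ will be positive and $C^1$, with nonvanishing derivative and only interior optimal prices.

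For small $a$, all $f_{k,\pm}$ then satisfy the derivative and interiority conditions. The covariance operator of $X_t$ is $a^2\sum_k\pi_k\,u_k\otimes u_k$.

**The testing argument.** Let $r_{k,\pm}$ denote regret under $f_{k,\pm}$. Suppose that, for all large $k$,
$$\|u_k\|_2^2\le C2^{-\alpha k},\qquad r_{k,+}(p)+r_{k,-}(p)\ge2c_1\,2^{-\beta k}\quad\text{for all }p\in I. \tag{12}$$
The Kullback–Leibler divergence of $f_{k,+}$ from $f_{k,-}$ equals $\Lambda(-2au_k)$, computed under $f_{k,+}$. By (9) it is at most $C2^{-\alpha k}$.

Take $k=\lceil\alpha^{-1}\log_2n\rceil+k_0$ with $k_0$ a large constant. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, shows that the two laws $P_\pm$ of the $n$ bids are within $1/2$ in total variation.

Condition on the earlier rounds and on any randomization used by the seller. Let $B$ be the event $r_{k,+}(\hat p)\ge c_12^{-\beta k}$. On its complement, $r_{k,-}(\hat p)\ge c_12^{-\beta k}$. Since $P_+(B)+P_-(B^c)\ge1/2$, the regret is at least $cn^{-\beta/\alpha}$ with conditional probability at least $\pi_k/4\ge c(\log n)^{-2}$.

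The number of exploitation rounds with such regret therefore stochastically dominates a binomial variable with parameters $T-\tau$ and $c(\log n)^{-2}$. Chebyshev's inequality gives the claim about $\bar R_T$. It remains to establish (12) with $\beta/\alpha=s$.

**(a) A revenue plateau.** Define
$$\zeta(v)=\begin{cases}2+\tanh(v-2),&1\le v\le2,\\ v,&2\le v\le3,\\ 3+\tanh(v-3),&v\ge3.\end{cases}$$
This function is positive, bounded and $C^1$, with $\zeta'>0$. Choose $H$ so that $\int_3^H\zeta^{-2}=1/3$, and let $f_0=z\zeta^{-2}$, where $z$ normalizes the density. Its revenue curve is
$$R_0(p)=z+zp\int_p^3\{\zeta(v)^{-2}-v^{-2}\}\,dv .$$
We have $\zeta(v)>v$ for $v<2$ and $\zeta(v)<v$ for $v>3$. So $R_0\le z$, with equality exactly on $[2,3]$.

Take $u_k(v)=2^{-k}\{v-(1+H)/2\}$. The covariance has rank one with a linear eigenfunction, so all the hypotheses hold with $K=1$. Also $\alpha=2$.

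Let $R_\theta$ be the revenue curve of the density proportional to $f_0(v)e^{\theta v}$, and let $\bar v$ be the mean of $f_0$. Uniformly in $p$,
$$R_\theta(p)=R_0(p)+\theta Q(p)+O(\theta^2),\qquad Q(p)=p\int_p^H(v-\bar v)f_0(v)\,dv .$$
On $[2,3]$ we have $Q(p)=z\{\mathbb E_{f_0}(v\mid v>p)-\bar v\}$, so $Q(3)>Q(2)$. With $\theta=a2^{-k}$ and $R_0(p)\le z$,
$$r_{k,+}(p)+r_{k,-}(p)\ge R_\theta(3)+R_{-\theta}(2)-R_\theta(p)-R_{-\theta}(p)\ge\theta\{Q(3)-Q(2)\}-O(\theta^2).$$
This is (12) with $\beta=1$.

The example also locates the faulty step in Gao et al. The estimate $f_{k,-}$ of $f_{k,+}$ has uniform error $O(2^{-k})$ and regret at least $c2^{-k}$. So their Proposition 3, which bounds regret by the squared error, cannot hold with a uniform constant.

**(b) Narrow bumps.** Let $H=4$ and $f_0(v)=2v/15$, whose optimal price is $p_0=4/\sqrt3$. Fix a smooth even function $\phi$ supported in $[-1,1]$, with $\int\phi=0$ and $|\phi|\le\phi(0)=1$. Put
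$$u_1(v)=v-\tfrac52,\qquad u_k(v)=2^{-k}\phi\big(2^k(v-p_0)\big)\quad(k\ge2).$$
Then $\|u_k\|_2^2\le C8^{-k}$, so $\alpha=3$.

Every $u_k$ with $k\ge2$ is orthogonal to $u_1$. Moreover $\pi_1\|u_1\|_2^2=3/8$, while $\sum_{k\ge2}\pi_k\|u_k\|_2^2\le1/32$. Hence the leading eigenvalue is separated and has a linear eigenfunction. The first $K$ terms of the covariance have rank at most $K$, so
$$\sum_{j>K}\lambda_j\le a^2\sum_{k>K}\pi_k\|u_k\|_2^2\le C8^{-K}.$$
This is $O(1/\tau)$ for $K=\lceil\log\tau\rceil$.

All the densities are increasing, so $-C\le R_{k,\pm}''\le-c$, and Assumption 3 holds. For $k\ge2$ we have $\int_I|u_k|=O(4^{-k})$ and $u_k(p_0)=2^{-k}$. Therefore
$$R_{k,\pm}'(p_0)=1-F_{k,\pm}(p_0)-p_0f_{k,\pm}(p_0)=\mp a\,p_0f_0(p_0)\,2^{-k}+O(4^{-k}).$$
For large $k$, the two optimal prices thus lie on opposite sides of $p_0$, each at distance at least $c2^{-k}$. Curvature gives (12) with $\beta=2$. ∎
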